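\documentclass[leqno,10pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}

\def\ep{\varepsilon}
\def\T{\mathbf T}
\def\RR{\mathbb R}
\def\CC{\mathbb C}
\def\uno{\mathbf 1}
\def\b#1{\mathbf{#1}}
\def\size{\langle \T,p\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\title{The complexity of tensor $\ell^p$-eigenpairs\\ below the Perron--Frobenius threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An entrywise positive tensor with $d$ modes has a positive $\ell^p$-eigenvector for every $p>1$. For $p\geq d$ this vector is unique and can be approximated in polynomial time. We study the range $p<d$, with $d$ fixed and accuracy measured by the residual. In the first part we prove that approximating any nonnegative $\ell^p$-eigenvector of a positive, not necessarily symmetric, tensor is PPAD-complete for every rational $p\in(1,d)$. We also locate the transition within the regime $p\approx d$. In dimension $n$, with $d-p=1/\lceil n^c\rceil$, entries within a factor $n^a$ of each other and relative residual $n^{-b}$, the problem is solvable in polynomial time if $\min\{a,b\}\leq c$ and is PPAD-complete otherwise. In the second part we give an algorithm that needs neither contractivity nor uniqueness. For any fixed rational $p>1$ and positive tensors of bounded projective diameter, it runs in time polynomial in the input length and in $\log(1/\ep)$, and in the symmetric case it approximates the $\ell^p$-spectral radius. Its cost is doubly exponential in the diameter. For $p<d$ this is unavoidable, unless PPAD has subexponential algorithms.

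\vspace{.5em}
\noindent{\bf AMS} 15A69, 15A18, 65F15, 68Q17, 68Q25
\end{abstract}

\section{Introduction}
A square tensor with $d$ modes defines a homogeneous polynomial map of degree $d-1$. Its $\ell^p$-eigenvectors, introduced in \cite{lim}, are the unit vectors that this map sends to a multiple of their entrywise signed $(p-1)$-th power. The choice $p=d$ gives $H$-eigenvectors and the choice $p=2$ gives $Z$-eigenvectors.

For nonnegative tensors the theory divides at $p=d$. If $p\geq d$, a positive tensor has exactly one positive eigenvector, and the power method converges to it \cite{cpz,fgh,gth}. Convex programming applies in this range \cite{fg}, and very fast algorithms have been found for the corresponding norms of nonnegative matrices \cite{ov,ps}. Cipolla, Redivo-Zaglia and Tudisco \cite{crt} formulate two shifted power methods for arbitrary $p>1$ and prove their convergence for $p>d$. They draw attention to the regime $p\approx d$, where they propose to approximate the eigenvector for one exponent by the eigenvector for a nearby one.

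If $p<d$, a positive eigenvector still exists, but much less is known about finding one. Global convergence of the power method has been proved under contraction conditions, expressed through projective diameters or ergodicity coefficients \cite{ft,ght,gt,ling}. Without such conditions there are shifted methods for symmetric tensors \cite{km} and continuation methods \cite{kll}, which come with no bound polynomial in the input length. The NP-hardness results of \cite{hl} concern tasks such as computing the spectral norm or the eigenvector of a prescribed eigenvalue. They leave open whether \emph{some} positive eigenvector of a positive tensor can be found efficiently, and whether the tractable range extends a little below $d$.

We answer both questions. Section \ref{sec:prelim} fixes the notation and collects the tractable cases. In Section \ref{sec:hard} we prove that, for every fixed $d\geq2$ and rational $p\in(1,d)$, finding a nonnegative vector with small residual for a positive tensor is PPAD-complete. It is thus as hard as computing Nash equilibria or Brouwer fixed points \cite{cdt,dgp,pap}, and no shift, extrapolation or continuation scheme solves it in polynomial time unless the same is true of all of PPAD. The hard tensors are not symmetric. The reduction is uniform as $p$ increases to $d$. It shows that, when $d-p$ is an inverse power of the dimension $n$, both the contraction argument and the exchange of exponents are optimal up to an arbitrarily small power of $n$. We also prove that uniqueness is coNP-hard to recognize for irreducible nonnegative tensors, for every fixed rational $p\in(1,d)$.

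In Section \ref{sec:alg} we show that, for fixed $p$, tractability nevertheless extends beyond contractivity. For positive tensors of bounded projective diameter, however large the bound, we reach residual $\ep$ in time polynomial in the input length and in $\log(1/\ep)$. If the tensor is also symmetric, the output approximates the global maximum of the Rayleigh quotient to the same precision.

\section{Exact and approximate $\ell^p$-eigenvectors}\label{sec:prelim}
We fix $d\geq2$ and a compact interval $I\subset(1,\infty)$ with $d$ in its interior. Implied constants and degrees of polynomials may depend on $d$ and $I$. An input consists of a rational $p\in I$ and the $n^d$ rational entries of a tensor $\T\in\RR^{[d,n]}$, and $\size$ is its binary length. Running times count bit operations. Powers, logarithms and inequalities of vectors are entrywise, $\circ$ is the entrywise product, and $\uno$ is the vector of ones. We set
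\[
s=\frac1{p-1},\qquad \theta=\frac{p-1}{d-1},\qquad \delta=1-\theta=\frac{d-p}{d-1}.
\]
For a multi-index $J=(j_2,\dots,j_d)$ we write $x_J=x_{j_2}\cdots x_{j_d}$. The map associated with $\T$ is $T(\b x)_i=\sum_Jt_{iJ}x_J$, and $\Phi_p(\b x)_i=\mathrm{sign}(x_i)|x_i|^{p-1}$.

\begin{definition}
A real pair $(\lambda,\b x)$ is an $\ell^p$-eigenpair of $\T$ if $T(\b x)=\lambda\Phi_p(\b x)$ and $\|\b x\|_p=1$.
\end{definition}

If $\T>0$, nonnegative eigenvectors exist by Brouwer's theorem, and they are all positive. We write $r_p^+(\T)$ for the largest of their eigenvalues. If $\T$ is also symmetric, then $r_p^+(\T)$ is the $\ell^p$-spectral radius $r_p(\T)$, the maximum of the Rayleigh quotient $f_p(\b x)=\b x^TT(\b x)/\|\b x\|_p^d$; see \cite[Proposition 1 and Lemma 1]{crt}.

\begin{definition}\label{def:approx}
Let $\T>0$ and $0<\ep<1$. A nonzero $\b x\geq0$ is an \emph{$\ep$-eigenvector} if, for some $\lambda\in\RR$,
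\begin{equation}\label{eq:res}
\|T(\b x)-\lambda\b x^{p-1}\|_\infty\leq\ep\|T(\b x)\|_\infty .
\end{equation}
For $\b x>0$ let $\lambda_-(\b x)$ and $\lambda_+(\b x)$ be the smallest and the largest of the ratios $T(\hat{\b x})_i/\hat x_i^{p-1}$, where $\hat{\b x}=\b x/\|\b x\|_p$. We call $\b x$ an \emph{entrywise $\ep$-eigenvector} if $\lambda_+(\b x)\leq(1+\ep)\lambda_-(\b x)$.
\end{definition}

Both notions are invariant under scaling of $\b x$, and the second implies the first. The first is the relative form of the residual monitored in \cite{crt}. We prove hardness for this weaker notion, while the algorithm of Section \ref{sec:alg} achieves the stronger one.

The \emph{entry ratio} and the \emph{projective diameter} of $\T>0$ are
\[
M=M(\T)=\frac{\max t_{iJ}}{\min t_{iJ}},\qquad
\Delta=\Delta(\T)=\max_{i,i',J,J'}\log\frac{t_{iJ}\,t_{i'J'}}{t_{iJ'}\,t_{i'J}}\leq2\log M .
\]
The next proposition rests on known arguments: convexity in logarithmic coordinates \cite{fg}, Birkhoff's theorem as used in \cite{gt}, and the exchange of exponents of \cite{crt}. We include the proofs because we need these precise forms. Membership in PPAD means polynomial-time reducibility to its defining problem \cite{pap}.

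\begin{proposition}\label{prop:easy}
Let $\T>0$ and $p\in I$.
\begin{enumerate}
\item If $p\geq d$, an entrywise $\ep$-eigenvector can be computed in time polynomial in $\size$ and $\log(1/\ep)$.
\item If $p<d$ and $\delta M\leq1$, the power method finds an entrywise $\ep$-eigenvector in $O(M\log(2M/\ep))$ steps.
\item If $p<d$, a $\delta$-eigenvector can be computed in time polynomial in $\size$.
\item Finding an entrywise $\ep$-eigenvector, with $\ep$ given in binary, is in PPAD.
\end{enumerate}
\end{proposition}
\begin{proof}
1. Let $p>d$, so that $\theta>1$. The map $F(\b y)=s\log T(e^{\b y})$ is order preserving, has convex entries and satisfies $F(\b y+t\uno)=F(\b y)+\theta^{-1}t\uno$. It is therefore a contraction in the maximum norm, with a fixed point $\b v$. Put
\[
\tau(\b y)=\frac{\max\{0,\max_i(F(\b y)_i-y_i)\}}{1-\theta^{-1}},\qquad \Theta(\b y)=\uno^T\b y+(n+1)\tau(\b y).
\]
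With $\tau=\tau(\b y)$ we have $F(\b y+\tau\uno)\leq\b y+\tau\uno$, hence $\b y+\tau\uno\geq\b v$. Thus
\[
\Theta(\b y)-\Theta(\b v)=\|\b y+\tau\uno-\b v\|_1+\tau\geq\|\b y-\b v\|_\infty .
\]
The function $\Theta$ is convex. Its Lipschitz constant and $\|\b v\|_\infty$ are at most exponential in a polynomial of $\size$. The ellipsoid method \cite[Section 4.3]{gls} therefore approximates $\b v$ in polynomial time. The vector $e^{\b v}$ is a multiple of the eigenvector, and its entries are within a factor $M^s\leq M$ of each other.

If $p=d$, use an exponent $p'>d$ instead. For the $\ell^{p'}$-eigenvector, the ratios $T(\b x)_i/x_i^{d-1}$ differ by a factor at most $M^{p'-d}$. This is below $1+\ep/2$ for a rational $p'$ of polynomial length.

2. Let $d_H$ be Hilbert's projective metric. The map $\b x\mapsto(x_J)_J$ multiplies $d_H$ by $d-1$, and the matrix $(t_{iJ})$ contracts it by the factor $\tanh(\Delta/4)\leq(M-1)/(M+1)$ \cite{birkhoff}. As $\theta\geq(M-1)/M$, the power map $H(\b x)=T(\b x)^s$ contracts $d_H$ by the factor $M/(M+1)$. Its image has diameter at most $s\Delta$, and $\log(\lambda_+(\b x)/\lambda_-(\b x))=(p-1)d_H(\b x,H(\b x))$. The claim follows. The contraction also absorbs a relative rounding error of a small multiple of $\ep/M$ per step.

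3. By point 1, compute an entrywise $\delta$-eigenvector $\b x$ for the exponent $d$. Scale it so that $\max_ix_i=1$ and put $\b w=\b x^{d-1}$. Then $\lambda\b w\leq T(\b x)\leq(1+\delta)\lambda\b w$ for some $\lambda\leq\|T(\b x)\|_\infty$. Since $\b x^{p-1}=\b w^\theta$ and $0\leq w^\theta-w\leq\delta$ on $[0,1]$, inequality \eqref{eq:res} holds with $\ep=\delta$.

4. The map $\b u\mapsto T(\b u^s)/(\uno^T\b u^s)^{d-1}$ sends the box $[\min t_{iJ},\max t_{iJ}]^n$ into itself. It can be evaluated to any precision in polynomial time, and its Lipschitz constant has polynomial length. Finding an approximate fixed point of such a map reduces to Sperner's lemma, and so is in PPAD \cite{ey,pap}. If $\b u$ is moved by at most $\ep\min t_{iJ}/8$ in the maximum norm, a close rational approximation of $\b u^s$ is an entrywise $\ep$-eigenvector.
\end{proof}

\section{Hardness of the $\ell^p$-eigenvalue problem for $p<d$}\label{sec:hard}
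In this section $p<d$, so that $\theta,\delta\in(0,1)$. Given a positive $m\times m$ matrix $B$ and an integer $D$, let $C$ be the block cyclic matrix of order $mD$ defined by
\begin{equation}\label{eq:C}
C(\b w^{(1)},\dots,\b w^{(D)})=(B\b w^{(D)},\b w^{(1)},\dots,\b w^{(D-1)}).
\end{equation}
Consider the nonnegative tensor with $T(\b x)=C\b x^{d-1}$. As $p\neq d$, a nonnegative eigenvector can be rescaled so that $\lambda=1$. With $\b w=\b x^{d-1}$ the equation becomes $C\b w=\b w^\theta$. Eliminating all blocks but the last one, $\b z=\b w^{(D)}$, leaves
\begin{equation}\label{eq:qre}
B\b z=\b z^{\theta^D}.
\end{equation}
Each block multiplies the exponent by $\theta$, so for $\theta<1$ a long cycle drives the exponent to zero. Equation \eqref{eq:qre} describes a quantal response equilibrium of the symmetric game $B$, and it is well known that such equilibria approach Nash equilibria as the response becomes sharp \cite{ghp,mp}.

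\begin{remark}
The case $m=1$, $B=1$ already shows that shifts do not restore stability. The only nonnegative eigenvector is a multiple of $\uno$. At this vector the Jacobian of the normalized power map, restricted to $\uno^\perp$, is $C/\theta$. Either shift of \cite{crt} replaces it by $(1-t)C/\theta+t\,\mathrm{Id}$ for some $t\in[0,1)$. If $D\geq2$ and $\cos(2\pi/D)>\theta$, this has an eigenvalue of real part larger than one, whatever the shift.
\end{remark}

\subsection{Reduction from bimatrix games}
A pair of mixed strategies is a $\kappa$-well-supported equilibrium if every pure strategy in their supports is within $\kappa$ of a best response. Chen, Deng and Teng \cite{cdt} proved that finding a $(1/m)$-well-supported equilibrium of an $m\times m$ game with payoffs in $[0,1]$ is PPAD-hard. We use the standard symmetric form of this result.

\begin{lemma}\label{lem:game}
The following problem is PPAD-hard. Given a rational $R\in[0,1]^{m\times m}$, find a probability vector $\b y$ such that
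\begin{equation}\label{eq:nash}
y_i>0\quad\Longrightarrow\quad(R\b y)_i\geq\max_j(R\b y)_j-\frac1{8m}.
\end{equation}
\end{lemma}
\begin{proof}
Apply $t\mapsto(1+t)/2$ to the payoffs of a square bimatrix game, call the result $(P,Q)$, and let $R=\left[\begin{smallmatrix}0&P\\Q^T&0\end{smallmatrix}\right]$. Let $\b y$ satisfy \eqref{eq:nash}. If one half of $\b y$ had mass below $1/4$, its strategies would earn more than $3/8$, and those of the other half less than $1/4$. This contradicts \eqref{eq:nash}. So both halves have mass at least $1/4$, and after normalization they form a $(1/m)$-well-supported equilibrium of the original game.
\end{proof}

The plain cycle would need about $1/\delta$ blocks or more. To keep the dimension independent of $p$, we mix it with the identity. Given $R$, let $\bar R_j$ be the mean of its $j$-th column and set
\[
B_{ij}=\frac{2+R_{ij}-\bar R_j}{2m},\qquad N=168m^2,\qquad D=4N^2,\qquad n_0=mD\leq4N^3 .
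\]
The matrix $B$ is positive, its columns sum to one and its rows sum to at most $3/2$. Hence the matrix $C$ in \eqref{eq:C} is column stochastic. Put
\[
\alpha=\max\{\delta,1/N\},\qquad \eta=\delta/\alpha\in[\delta,1],\qquad \beta=\frac1{3N^6n_0^{d-2}},\qquad A=(1-\eta)\,\mathrm{Id}+\eta C .
\]
Define $\T_R\in\RR^{[d,n_0]}$ by $t_{ij\dots j}=A_{ij}+\eta\beta$, with all other entries equal to $\eta\beta$. Then
\begin{equation}\label{eq:TR}
T_R(\b x)=A\b x^{d-1}+\eta\beta(\uno^T\b x)^{d-1}\uno,\qquad M(\T_R)\leq\frac2{\delta\beta}.
\end{equation}
Note that $n_0$ and $\beta$ do not depend on $p$. The role of the power $t^\theta$ is now played by the function
\[
h(t)=\frac{t^\theta-(1-\eta)t}{\eta}.
\]

\begin{lemma}\label{lem:h}
The function $h$ satisfies
\begin{align}
h(t)&\leq1+(1-\alpha)(t-1)&&\text{for }t\geq0,\label{eq:h1}\\
h(t)&\geq t+\alpha t\log(1/t)&&\text{for }t>0,\label{eq:h2}\\
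h(t)&\geq\min\{t,1-1/N\}+1/(2N^2)&&\text{for }1/N\leq t\leq2n_0.\label{eq:h3}
\end{align}
\end{lemma}
\begin{proof}
The function is concave, with $h(1)=1$ and $h'(1)=1-\alpha$. This gives \eqref{eq:h1}. Inequality \eqref{eq:h2} follows from $t^\theta\geq t(1+\delta\log(1/t))$.

For $t\leq1$, \eqref{eq:h2} gives $h(t)\geq t+\alpha t(1-t)$. The right-hand side increases on $[0,1]$, and it exceeds $t$ by at least $1/(2N^2)$ on $[1/N,1-1/N]$. This proves \eqref{eq:h3} for $t\leq1$. It remains to show that $h\geq1$ on $[1,2n_0]$. This is clear if $\eta=1$. Otherwise $\alpha=1/N$, and \eqref{eq:h2} gives $h(2n_0)\geq2n_0(1-\log(8N^3)/N)\geq1$. Concavity completes the proof.
\end{proof}

\begin{lemma}\label{lem:sound}
Let $\b x$ be a $\delta\beta$-eigenvector of $\T_R$ and let $\b z$ be the last block of $\b x^{d-1}$. Setting to zero the entries of $\b z$ below a suitable threshold, and normalizing, gives a solution of \eqref{eq:nash}.
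\end{lemma}
\begin{proof}
In \eqref{eq:res} we must have $\lambda>0$. Multiplying $\b x$ by $t>0$ multiplies $\lambda$ by $t^{d-p}$, so we may assume $\lambda=1$. Let $\b w=\b x^{d-1}$ and $W=\uno^T\b w>0$. H\"older's inequality gives $(\uno^T\b x)^{d-1}\leq n_0^{d-2}W$, and hence $\|T_R(\b x)\|_\infty\leq2W$. From \eqref{eq:res}, \eqref{eq:TR} and $\delta\leq\eta$ we get
\[
\|A\b w-\b w^\theta\|_\infty\leq(2\delta\beta+\eta\beta n_0^{d-2})W\leq\eta N^{-6}W .
\]
Dividing by $\eta$,
\begin{equation}\label{eq:approx}
|(C\b w)_i-h(w_i)|\leq N^{-6}W\qquad\text{for all }i.
\end{equation}

We first determine the scale of $\b w$. Sum \eqref{eq:approx} over $i$. Since $C$ is column stochastic and $n_0N^{-6}\leq\alpha/2$, we obtain $|W-\sum_ih(w_i)|\leq\alpha W/2$. By \eqref{eq:h1} we have $\sum_ih(w_i)\leq W-\alpha(W-n_0)$. By \eqref{eq:h2} we have $\sum_ih(w_i)\geq W+\alpha W\log(1/\max_iw_i)$. Therefore
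\begin{equation}\label{eq:scale}
W\leq2n_0,\qquad \max_iw_i\geq e^{-1/2}>1/2 .
\end{equation}
Put $\b w^{(0)}=B\b z$. As $2n_0N^{-6}\leq1/(4N^2)$, inequality \eqref{eq:approx} now gives
\begin{equation}\label{eq:chain}
\big|w_i^{(k-1)}-h\big(w_i^{(k)}\big)\big|\leq\frac1{4N^2},\qquad k=1,\dots,D,\quad i=1,\dots,m .
\end{equation}

We follow \eqref{eq:chain} from $k=D$ down to $k=1$. By \eqref{eq:h1}, for every $i$,
\begin{equation}\label{eq:upper}
(B\b z)_i\leq1+2n_0(1-\alpha)^D+\frac1{4N^2\alpha}\leq1+8N^3e^{-4N}+\frac1{4N}\leq1+\frac1N .
\end{equation}
By \eqref{eq:h3} and \eqref{eq:scale},
\begin{equation}\label{eq:step}
w_i^{(k)}\geq\frac1N\quad\Longrightarrow\quad w_i^{(k-1)}\geq\min\Big\{w_i^{(k)},1-\frac1N\Big\}+\frac1{4N^2}.
\end{equation}
Since $D=4N^2$, it follows that
\begin{equation}\label{eq:lower}
z_i\geq\frac1N\quad\Longrightarrow\quad(B\b z)_i\geq1-\frac1N .
\end{equation}
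Moreover, some $w_i^{(k)}$ exceeds $1/2$, and then \eqref{eq:step} gives $(B\b z)_i>1/2$. The row sums of $B$ are at most $3/2$, so $\max_jz_j\geq1/3$.

Let $\hat{\b z}$ be $\b z$ with the entries below $1/N$ set to zero, and let $\b y=\hat{\b z}/\|\hat{\b z}\|_1$. Then $\|\hat{\b z}\|_1\geq1/3$, and the entries of $B\b z-B\hat{\b z}$ lie in $[0,3/(2N)]$. If $y_i>0$, then \eqref{eq:upper} and \eqref{eq:lower} give $(B\hat{\b z})_j-(B\hat{\b z})_i\leq7/(2N)$ for all $j$. Hence
\[
(R\b y)_j-(R\b y)_i=2m\big((B\b y)_j-(B\b y)_i\big)\leq\frac{21m}N=\frac1{8m}.\qedhere
\]
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{thm:hard}
Fix $d\geq2$ and $\gamma>0$. Let $p=p(n)\in I$ be a sequence of rationals smaller than $d$, computable in time polynomial in $n$, for example a constant one. Finding an $\ep$-eigenvector, for the exponent $p$, of a positive and not necessarily symmetric tensor $\T\in\RR^{[d,n]}$ is PPAD-complete. It remains so under the restrictions
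\[
M(\T)\leq\frac{n^\gamma}{d-p},\qquad \ep=\frac{d-p}{n^\gamma}.
\]
The same holds for entrywise $\ep$-eigenvectors.
\end{theorem}
\begin{proof}
Membership is point 4 of Proposition \ref{prop:easy}. For hardness, let $R$ be an instance of Lemma \ref{lem:game}. Choose $q$, bounded by a polynomial in $m$, so that $n=qn_0$ satisfies $n^\gamma\geq2(d-1)/\beta$. This choice does not involve $p$. Form $\T_R$ with $p=p(n)$, and let $\T\in\RR^{[d,n]}$ be obtained from it by repeating each index $q$ times. By \eqref{eq:TR} we have $M(\T)=M(\T_R)\leq n^\gamma/(d-p)$. Also $\ep=(d-p)n^{-\gamma}\leq\delta\beta$.

Let $\b x$ be an $\ep$-eigenvector of $\T$, and let $\bar x_i$ be the mean of $\b x$ over the copies of $i$. At each of these copies $T(\b x)$ equals $q^{d-1}T_R(\bar{\b x})_i$. The number $\bar x_i^{p-1}$ lies between the extreme values of $\b x^{p-1}$ on the copies. Hence $\bar{\b x}$ is an $\ep$-eigenvector of $\T_R$. Lemma \ref{lem:sound} leaves at most $m$ rational candidates for a solution of \eqref{eq:nash}, and we test each of them.
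\end{proof}

\subsection{The transition for $p\approx d$}
Without the factor $n^\gamma$, each restriction in Theorem \ref{thm:hard} falls under Proposition \ref{prop:easy}. This gives a complete classification on the polynomial scale.

\begin{corol}\label{cor:window}
Fix $d\geq2$ and positive rationals $a,b,c$. For large $n$, consider positive tensors in $\RR^{[d,n]}$ with $M(\T)\leq n^a$, and let $p=d-1/\lceil n^c\rceil$. Finding an $n^{-b}$-eigenvector takes polynomial time if $\min\{a,b\}\leq c$, and is PPAD-complete if $\min\{a,b\}>c$.
\end{corol}
\begin{proof}
We have $\delta\leq n^{-c}$. If $a\leq c$ use point 2 of Proposition \ref{prop:easy}, and if $b\leq c$ use point 3. Otherwise apply Theorem \ref{thm:hard} with $\gamma=(\min\{a,b\}-c)/2$.
\end{proof}

Thus, unless PPAD is solvable in polynomial time, two simple methods cover the whole tractable region. Either the unshifted power method is a contraction, or the $H$-eigenvector is already accurate enough.

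\subsection{Recognizing uniqueness}
The criteria in \cite{ft,gt,ling} are sufficient conditions for uniqueness. Equation \eqref{eq:qre} shows that, for irreducible tensors and $p<d$, no condition testable in polynomial time is both necessary and sufficient, unless $\mathrm P=\mathrm{NP}$. The device of adding a fallback strategy to a clique game comes from hardness proofs for game equilibria \cite{el,gz}.

\begin{theorem}\label{thm:unique}
Fix $d\geq2$ and a rational $p\in(1,d)$. It is NP-hard to decide whether an irreducible nonnegative tensor has more than one positive $\ell^p$-eigenvector.
\end{theorem}
\begin{proof}
Let $G$ be the adjacency matrix of a graph on $m$ vertices, with $m$ large. We ask whether it has a clique of size $k$, where $2\leq k\leq m$. Put $g=1/(4m^2)$ and $c=2-1/k-2g$. Define a symmetric matrix of order $m+1$, with entries in $[1,2]$, by
\[
B_{00}=c+g,\qquad B_{0i}=B_{i0}=c,\qquad B_{ij}=1+G_{ij}\qquad(1\leq i,j\leq m).
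\]
Let $D$ be the least integer with $S=\theta^{-D}\geq m^3$, and let $T(\b x)=C\b x^{d-1}$ with $C$ as in \eqref{eq:C}. This tensor is irreducible in the sense of \cite{cpz}, because $C$ is an irreducible matrix. By \eqref{eq:qre}, its positive eigenvectors correspond one-to-one to the positive rays on which $B\b z$ is proportional to $\b z^{1/S}$. Writing $\b z=(1,\b r)$ and $|\b r|=\uno^T\b r$, these are the positive solutions of
\begin{equation}\label{eq:r}
r_i=\psi_i(\b r)^S,\qquad \psi_i(\b r)=\frac{c+\sum_{j\geq1}B_{ij}r_j}{c+g+c|\b r|}.
\end{equation}
On $X=\{\b r\geq0:|\b r|\leq g/8\}$ we have $0<\psi_i\leq1-g/4$ and $|\partial_j\psi_i|\leq2$. Since $(1-g/4)^S\leq e^{-m/16}$ and $S\leq m^3/\theta$, the map $\psi^S$ is a contraction of $X$ into itself. So \eqref{eq:r} has exactly one solution in $X$, and it is positive.

Suppose there is no clique of size $k$. The Motzkin--Straus theorem \cite{ms} gives $\b r^TG\b r\leq(1-1/(k-1))|\b r|^2\leq(c-g-1)|\b r|^2$ for $\b r\geq0$. For any positive solution of \eqref{eq:r}, convexity of $t^{1+1/S}$ yields
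\[
\Big(\frac{|\b r|}m\Big)^{1/S}\leq\frac{\sum_ir_i^{1+1/S}}{|\b r|}=\frac{\sum_ir_i\psi_i(\b r)}{|\b r|}\leq\frac{c+(c-g)|\b r|}{c+g+c|\b r|}\leq1-\frac g2 .
\]
Thus $\b r\in X$, and the eigenvector is unique.

Suppose there is such a clique. The quotient $\b z^TB\b z/\|\b z\|_{1+1/S}^2$ is at least $2-1/k=c+2g$ at its indicator vector. At $(1,\b r)$ with $\b r\in X$ it is at most $c+g+4|\b r|+2|\b r|^2<c+2g$. The quotient has a nonnegative global maximizer. At this critical point $B\b z$ is proportional to $\b z^{1/S}$, so $\b z>0$. It gives a solution of \eqref{eq:r} outside $X$.
\end{proof}

\section{Computing $\ell^p$-eigenpairs without contractivity}\label{sec:alg}
For fixed $p<d$, the contraction argument fails once $\tanh(\Delta/4)\geq\theta$, that is, at a constant value of $\Delta$. The tensors in Theorem \ref{thm:hard} have $\Delta$ of order $\log n$. We now show that every constant value of $\Delta$ is tractable. The reason is that, in suitable coordinates, the power map fails to contract in a number of directions that does not depend on $n$.

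Eliminating the contracting directions is a Lyapunov--Schmidt reduction, used numerically in the recursive projection method \cite{sk}. Searching over a low-rank part of the data underlies the approximation schemes of \cite{dkkv,fk}, whose cost is exponential in a power of $1/\ep$. Here the rank does not depend on $\ep$, because the remainder is eliminated exactly. Analyticity of the reduced problem then gives a cost polynomial in $\log(1/\ep)$, even at degenerate solutions.

\subsection{Fixed points of maps with few expanding directions}
Let $\|\cdot\|$ be the Euclidean norm on $\CC^{n'}$. Let $V\subseteq\RR^{n'}$ be a subspace of dimension $k\geq1$ with a rational basis, and let $\Pi$ be the orthogonal projection onto $V$. We identify $V$ with $\RR^k$ through an orthonormal basis, and we also write $V$ and $V^\perp$ for the complexified spaces. Let $L\geq2$ be an integer, and let $\Psi:\CC^{n'}\to\CC^{n'}$ and $\chi:\CC^{n'}\to\CC$ satisfy the following conditions.
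\begin{itemize}
\item[(A1)] $\Psi$ and $\chi$ are bounded by $L$, are $L$-Lipschitz, and are real at real points.
\item[(A2)] $\|\Psi(\rho)-\Psi(\rho')\|\leq\frac12\|\rho-\rho'\|$ whenever $\rho-\rho'\in V^\perp$.
\item[(A3)] $\Psi$ and $\chi$ can be evaluated in time polynomial in the input length and in the number of bits required.
\end{itemize}
A real fixed point $\rho^*$ of $\Psi$ is \emph{admissible} if $\Psi$ and $\chi$ are holomorphic on the ball $\|\rho-\rho^*\|<1/L$.

For $\xi\in V$, the map $\zeta\mapsto(\mathrm{Id}-\Pi)\Psi(\xi+\zeta)$ is a contraction of $V^\perp$ with ratio $1/2$. Its fixed point $\zeta(\xi)$ is $2L$-Lipschitz in $\xi$, and iteration computes it to any precision in polynomial time. Put
\[
\rho(\xi)=\xi+\zeta(\xi),\qquad E(\xi)=\Psi(\rho(\xi))-\rho(\xi)=\Pi\Psi(\rho(\xi))-\xi\in V .
\]
The map $\xi\mapsto\rho(\xi)$ is $3L$-Lipschitz and takes the zeros of $E$ onto the fixed points of $\Psi$.

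\begin{algo}\label{alg}
Given $\ep\in(0,1)$, set $r=1/(20kL^2)$ and $\ep_1=\ep/(10k)$. Let $b$ be the least integer with $6L2^{k-b}\leq\ep_1/2$. Divide $[-L,L]^k$ into $(20kL^3)^k$ closed cubes of side $2r$. For each cube $Q$, with centre $\xi_0$:
\begin{enumerate}
\item Evaluate $E_1,\dots,E_k$ and $\chi(\rho(\cdot))$ at the $b^k$ points $\xi_0+r\omega$, where the entries of $\omega$ are $b$-th roots of unity.
\item Interpolate by polynomials of degree less than $b$ in each variable, and take the real parts of the coefficients. Compute rational polynomials $\tilde E_1,\dots,\tilde E_k,\tilde\chi$ within $\ep_1/2$ of these on $Q$.
\item If $Y=\{\xi\in Q:|\tilde E_j(\xi)|\leq\ep_1\text{ for all }j\}$ is nonempty, find a rational $\xi$ within $\ep_1/L^2$ of a point $\xi'\in Y$ with $\tilde\chi(\xi')\geq\max_Y\tilde\chi-\ep_1$. Output a real vector within $\ep_1/L$ of $\rho(\xi)$.
\end{enumerate}
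\end{algo}

\begin{lemma}\label{lem:alg}
Under (A1)--(A3), Algorithm \ref{alg} runs in time $\big(kL(2+\log(1/\ep))\big)^{O(k)}$ times a polynomial in the input length. For every admissible fixed point $\rho^*$, one of the output vectors $\rho$ satisfies
\[
\|\Psi(\rho)-\rho\|\leq\ep,\qquad \chi(\rho)\geq\chi(\rho^*)-\ep,\qquad \|\rho-\rho^*\|<1/L .
\]
\end{lemma}
\begin{proof}
We have $b=O(k+\log(L/\ep))$, and step 2 is a discrete Fourier transform. Step 3 is done by bisection, first on the value of $\tilde\chi$ and then on the coordinates. Each test asks whether $O(k)$ polynomial inequalities of degree at most $kb$ in $k$ real variables have a solution. By \cite{renegar}, this is decided in time $(kb)^{O(k)}$ times a polynomial in the length of the coefficients. This proves the time bound.

Let $\rho^*=\xi^*+\zeta^*$ be admissible, with $\xi^*=\Pi\rho^*$, and let $\|\xi-\xi^*\|<1/(3L^2)$. Start the iteration $\zeta_{t+1}=(\mathrm{Id}-\Pi)\Psi(\xi+\zeta_t)$ from $\zeta_0=\zeta^*$. Then
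\[
\|\zeta_{t+1}-\zeta^*\|\leq\tfrac12\|\zeta_t-\zeta^*\|+L\|\xi-\xi^*\|,
\]
so $\|\xi+\zeta_t-\rho^*\|\leq3L\|\xi-\xi^*\|<1/L$ for all $t$. The iterates are therefore holomorphic in $\xi$, and they converge uniformly. Hence $E_1,\dots,E_k$ and $\chi(\rho(\cdot))$ are holomorphic on this ball, where they are bounded by $3L$.

Since $\|\xi^*\|\leq L$, some cube $Q$ contains $\xi^*$. The closed polydisc of radius $4r$ about its centre lies in the ball, because $5r\sqrt k\leq1/(4L^2)$. Let $f$ be one of the $k+1$ functions, and expand $f(\xi_0+r\omega)=\sum_\kappa c_\kappa\omega^\kappa$ over multi-indices $\kappa$. The coefficients are real, and Cauchy's estimate gives $|c_\kappa|\leq3L\,4^{-|\kappa|}$. The interpolant is obtained by reducing all exponents modulo $b$. On $Q$ it differs from $f$ by at most
\[
2\sum_{\max_j\kappa_j\geq b}|c_\kappa|\leq6L\,2^{-b}\sum_\kappa2^{-|\kappa|}=6L\,2^{k-b}\leq\ep_1/2 .
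\]
So the polynomials of step 2 have error at most $\ep_1$ on $Q$, and $\xi^*\in Y$. It follows that $\|E(\xi')\|\leq2\sqrt k\,\ep_1$ and $\chi(\rho(\xi'))\geq\chi(\rho^*)-3\ep_1$.

The output $\rho$ is within $4\ep_1/L$ of $\rho(\xi')$. By (A1), $\|\Psi(\rho)-\rho\|\leq(2\sqrt k+8)\ep_1\leq\ep$ and $\chi(\rho)\geq\chi(\rho^*)-7\ep_1$. Finally, $\|\rho-\rho^*\|\leq6Lr\sqrt k+4\ep_1/L<1/L$.
\end{proof}

\subsection{Tensors of bounded projective diameter}

\begin{theorem}\label{thm:alg}
There are a constant $c_0=c_0(d,I)$ and a deterministic algorithm with the following property. Given a positive tensor $\T$ of projective diameter $\Delta$, a rational $p\in I$ and $\ep\in(0,1)$, it runs in time
\[
\size^{O(1)}\,\big(2+\log(1/\ep)\big)^{\exp(c_0(1+\Delta))}
\]
and returns an entrywise $\ep$-eigenvector $\b x$ with $\lambda_-(\b x)\geq(1-\ep)\,r_p^+(\T)$. If $\T$ is symmetric, then $(1-\ep)\,r_p(\T)\leq f_p(\b x)\leq r_p(\T)$.
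\end{theorem}
\begin{proof}
We first rewrite the eigenvalue equation in terms of a bounded kernel. Put $\Gamma=2e^\Delta$, $\b a=T(\uno)$ and
\[
\kappa_{iJ}=\frac{t_{iJ}\,a_1}{t_{1J}\,a_i},\qquad \nu_J=\frac{t_{1J}\,a_J^s}Z,\qquad Z=\sum_Jt_{1J}\,a_J^s .
\]
The quotient $a_i/a_1$ is a weighted mean of the numbers $t_{iJ'}/t_{1J'}$. Hence $\kappa_{iJ}\in[2/\Gamma,\Gamma/2]$, and $\kappa_{1J}=1$. The weights $\nu_J$ form a probability measure on multi-indices. Let $\mu$ be the average of its $d-1$ marginals, and let $\|\cdot\|_\nu$ and $\|\cdot\|_\mu$ be the corresponding $L^2$ norms. Define
\[
(K\rho)_i=\sum_J\nu_J\kappa_{iJ}\rho_J,\qquad g(\b u)=\sum_J\nu_Ju_J^s,\qquad \varphi(\b u)_J=\frac{u_J^s}{g(\b u)},\qquad \b x(\b u)=(\b a\circ\b u)^s .
\]
For $\b u>0$ and $\hat{\b x}=\b x(\b u)/\|\b x(\b u)\|_p$, substitution gives
\begin{equation}\label{eq:ratio}
\frac{T(\hat{\b x})_i}{\hat x_i^{p-1}}=\Lambda(\b u)\,\frac{(K\varphi(\b u))_i}{u_i},\qquad
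\Lambda(\b u)=\frac{Z\,g(\b u)}{a_1}\,\|\b x(\b u)\|_p^{p-d}.
\end{equation}
Take a positive eigenvector with eigenvalue $r_p^+(\T)$. It is a multiple of $\b x(\b u^*)$ for some $\b u^*$ with $u_1^*=1$. Since $(K\varphi(\b u^*))_1=1$, identity \eqref{eq:ratio} yields
\begin{equation}\label{eq:ustar}
\b u^*=K\varphi(\b u^*)\in[2/\Gamma,\Gamma/2]^n,\qquad \Lambda(\b u^*)=r_p^+(\T).
\end{equation}

Next we extend these maps to complex arguments, with bounds that do not depend on $n$. Choose a rational $c_1\in(0,1]$ such that $c_1s\max\{d,p\}\leq\pi/3$ for all $p\in I$, and let
\[
\Omega=\{z\in\CC:\ 1/\Gamma\leq\mathrm{Re}\,z\leq\Gamma,\ |\mathrm{Im}\,z|\leq c_1/\Gamma\}.
\]
For $\b u\in\Omega^n$, the numbers $u_J^s=u_{j_2}^s\cdots u_{j_d}^s$ and $u_i^{sp}$ have arguments in $[-\pi/3,\pi/3]$ and moduli between $\Gamma^{-O(1)}$ and $\Gamma^{O(1)}$. Their weighted means thus have real part at least $\Gamma^{-O(1)}$. It follows that $\varphi$ and
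\[
\chi_0(\b u)=\log\frac{\Lambda(\b u)}{\Lambda(\uno)}=\log g(\b u)+\Big(1-\frac dp\Big)\log\frac{\sum_ia_i^{sp}u_i^{sp}}{\sum_ia_i^{sp}}
\]
are holomorphic on $\Omega^n$, and that $|\varphi_J|$ and $|\chi_0|$ are at most $\Gamma^{O(1)}$ there. As $\Omega$ is convex, we have $|u_J^s-v_J^s|\leq\Gamma^{O(1)}\sum_{l=2}^d|u_{j_l}-v_{j_l}|$, and similarly for the powers $u_i^{sp}$. Taking $L^2(\nu)$ norms and using the definition of $\mu$, we find $L_0=\Gamma^{O(1)}$ such that, on $\Omega^n$,
\begin{equation}\label{eq:lip}
\|\varphi(\b u)-\varphi(\b v)\|_\nu\leq L_0\|\b u-\b v\|_\mu,\qquad |\chi_0(\b u)-\chi_0(\b v)|\leq L_0\|\b u-\b v\|_\infty .
\end{equation}

We now choose $V$. The bound on $\kappa_{iJ}$ gives $\|K\rho\|_\infty\leq\Gamma\|\rho\|_\nu$. It also shows that $K:L^2(\nu)\to L^2(\mu)$ has Hilbert--Schmidt norm at most $\Gamma$. So at most $16\Gamma^2L_0^2$ of its singular values exceed $1/(4L_0)$. Use the Euclidean coordinates $\sqrt{\nu_J}\,\rho_J$ on $L^2(\nu)$. An approximate singular value decomposition, computable in polynomial time, gives a rational subspace $V$ of dimension $1\leq k\leq\Gamma^{O(1)}$ with
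\begin{equation}\label{eq:V}
\|K\rho\|_\mu\leq\frac{\|\rho\|_\nu}{2L_0}\qquad\text{for }\rho\in V^\perp .
\end{equation}

Let $P$ project each entry of a vector onto the convex set $\Omega$, and set
\[
\Psi(\rho)=\varphi(PK\rho),\qquad \chi(\rho)=\chi_0(PK\rho).
\]
The map $P$ is $1$-Lipschitz in each entry and preserves real vectors. So (A1) holds with an integer $L=\Gamma^{O(1)}$, which we take to be at least $\Gamma^2/c_1$. Condition (A2) follows from \eqref{eq:lip} and \eqref{eq:V}. Condition (A3) holds because the formulas involve polynomially many elementary functions, and all divisors and all arguments of powers and logarithms have modulus between $2^{-\size^{O(1)}}$ and $2^{\size^{O(1)}}$. By \eqref{eq:ustar}, $\rho^*=\varphi(\b u^*)$ is a fixed point of $\Psi$. If $\|\rho-\rho^*\|_\nu<1/L$, then $\|K\rho-\b u^*\|_\infty<c_1/\Gamma$, so $PK\rho=K\rho$. Hence $\rho^*$ is admissible.

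Run Algorithm \ref{alg} with tolerance $\ep'=\ep/(16\Gamma^2)$. Let $\rho$ be the output that Lemma \ref{lem:alg} provides for $\rho^*$, and put $\b u=K\rho\in[1/\Gamma,\Gamma]^n$. Then $\|K\varphi(\b u)-\b u\|_\infty\leq\Gamma\ep'$ and $\Lambda(\b u)\geq e^{-\ep'}r_p^+(\T)$. By \eqref{eq:ratio}, both $\lambda_-(\b x(\b u))$ and $\lambda_+(\b x(\b u))$ lie between $(1-\ep/16)\Lambda(\b u)$ and $(1+\ep/16)\Lambda(\b u)$. So $\b x(\b u)$ meets both requirements of the theorem with $\ep/4$ in place of $\ep$.

To select the answer, approximate $\b x(PK\rho)$ and its values $\lambda_\pm$ for every output $\rho$. Among the vectors whose computed ratio $\lambda_+/\lambda_-$ is at most $1+\ep/2$, return one with the largest computed $\lambda_-$. The margins absorb the rounding errors. The time bound follows from Lemma \ref{lem:alg}, since $k,L\leq\Gamma^{O(1)}$. For the last assertion, $f_p(\b x)$ is a weighted mean of the ratios $T(\hat{\b x})_i/\hat x_i^{p-1}$, so $f_p(\b x)\geq\lambda_-(\b x)$.
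\end{proof}

For $p=2$ this computes, to high precision and in polynomial time, the spectral norm of a positive symmetric tensor whose entries are within a constant factor of each other. Theorem \ref{thm:hard} shows that the dependence on $\Delta$ has the right form.

\begin{corol}
Fix $d\geq2$ and a rational $p\in(1,d)$, and consider positive tensors.
\begin{enumerate}
\item There is $c>0$ such that, if $\Delta\leq c\log\log n$, an entrywise $\ep$-eigenvector can be found in time polynomial in $\size$ and $1/\ep$.
\item If an $\ep$-eigenvector can always be found in time $\exp(e^{o(\Delta)})\,(\size/\ep)^{O(1)}$, then every problem in PPAD can be solved in time $\exp(N^{o(1)})$ on inputs of length $N$.
\end{enumerate}
\end{corol}
\begin{proof}
Take $c=1/(2c_0)$. The exponent in Theorem \ref{thm:alg} is then $X=O(\sqrt{\log n})$. With $t=2+\log(1/\ep)$ we have $t^X\leq\exp(X^2+\log^2t)\leq(n/\ep)^{O(1)}$. For the second claim, Theorem \ref{thm:hard} reduces an input of length $N$ to a tensor for which $\size$, $1/\ep$ and $e^\Delta\leq M^2$ are all $N^{O(1)}$.
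\end{proof}

\section{Conclusions}
Unless PPAD is solvable in polynomial time, the Perron--Frobenius range $p\geq d$ is exactly the set of fixed rational exponents for which a nonnegative $\ell^p$-eigenvector of an arbitrary positive tensor can be approximated in polynomial time. For fixed $p<d$ the difficulty is governed by the projective diameter, and bounded diameter is tractable whether or not the power method converges. When $d-p$ is an inverse power of $n$, Corollary \ref{cor:window} gives the exact boundary on the polynomial scale.

These results have limits. Accuracy is measured by residuals, not by the distance to an exact eigenvector. The reductions produce nonsymmetric tensors, so they give no lower bound for the symmetric case. Algorithm \ref{alg} has large constants and is meant as a complexity bound. Finally, we do not know whether Theorem \ref{thm:alg} has a counterpart in which only the product $(d-p)M(\T)$ is bounded.

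\end{document}
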